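# On the Expressive Power of Semantic Imports of OWL Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

With the semantic imports of Kazakov and Ponomaryov, a finite network of ontologies can stand for infinitely many axioms. We determine exactly which sets of concept inclusions over a finite vocabulary arise in this way. Such a set is expressible by a network if and only if it is recursively axiomatizable and its $n$-element models can be recognized in deterministic time $2^{O(n^2)}$. The network needs only $\mathcal{EL}$ and the constructors occurring in the set. If only the infinite models are to be preserved, recursive axiomatizability suffices. We also give a succinctness theorem for acyclic networks on infinite domains and derive two new complexity bounds from it.

## 1 Introduction and Motivation

An OWL ontology that imports another one receives all of its axioms. Kazakov and Ponomaryov [2017] proposed to import only the meaning of selected symbols, so that every importer obtains a private copy of the remaining ones. Along a cycle of such imports, private copies are created without end. A finite network can therefore express an infinite ontology, even if it is written in the lightweight description logic (DL) $\mathcal{EL}$.

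Infinite ontologies arise naturally. Suppose that a hospital maintains an $\mathcal{EL}$-ontology and wants to record that everything in a sterile kit is sterile. The $\mathcal{EL}$-consequences of this statement include
$$\mathsf{SterileKit}\sqcap\exists\mathsf{contains}.C\ \sqsubseteq\ \exists\mathsf{contains}.(\mathsf{Sterile}\sqcap C)$$
for every concept $C$ over the hospital's vocabulary. Can a finite $\mathcal{EL}$-network supply exactly these axioms? Can it supply the axioms $\exists r^k.A\sqsubseteq B$ for all primes $k$, or for all $k$ in an arbitrary decidable set?

Here "exactly" has a model-theoretic meaning. The network must entail the axioms, and every model of the axioms must expand to a model of the network on the same domain. This guarantees that the network can replace the axioms in any context. The answers to the three questions turn out to be yes, yes and no.

Our main result answers all questions of this kind. The table summarizes what we prove. It concerns sets of concept inclusions over a finite vocabulary, in DLs containing $\mathcal{EL}$.

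| Networks | Models preserved | Ontologies obtained | Theorem |
|---|---|---|---|
| cycles allowed | all | exactly the recursively axiomatizable ones whose finite models are recognizable in time $2^{O(n^2)}$ | 1 |
| cycles allowed | infinite | exactly those with the same infinite models as a recursively enumerable (r.e.) ontology | 2 |
| acyclic, polynomial size | infinite | all those printed in exponential time from fixed constructors and auxiliary concept names | 3 |

The criterion in the first row does not depend on the DL. If an $\mathcal{EL}$-ontology is expressible by a network of OWL 2 DL ontologies, then it is expressible by a network of $\mathcal{EL}$-ontologies.

The difficulty lies in finite domains. To enumerate axioms, a network must run computations of unbounded size. On a finite domain they run out of memory, and an $\mathcal{EL}$-ontology cannot react by stopping: identifying elements only makes more of its axioms fire. We make overflow harmless by testing each step towards an axiom both syntactically and in all finite models up to a bound. On a given domain at least one of these tests fits into memory, and one test is enough.

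Section 2 discusses earlier work, and Sections 3 and 4 set up the formalism. Section 5 shows how $\mathcal{EL}$-networks compute on small domains. Section 6 proves the characterization, Section 7 shows that its conditions are sharp, and Section 8 treats acyclic networks.

## 2 Related Work

The closest work is [Kazakov and Ponomaryov, 2017], cited below as [KP]. It defines networks and expressibility. It shows that acyclic networks express certain long axioms succinctly (Lemmas 3–13), and that cyclic ones express the families obtained by iterating a substitution of existential chains (Lemma 14). These sufficient conditions serve there to prove hardness results, including undecidability for cyclic $\mathcal{EL}$-networks. From [KP] we take the unfolding of networks, the elimination procedure in Lemma 7, and the doubling and path-simulation techniques of Section 8. We know of no earlier characterization of the expressible ontologies.

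Finite DL ontologies without auxiliary symbols were characterized by Lutz et al. [2011]. Infinite ones occur as approximations [Haga et al., 2020] and as sets of instances of axiom schemas [Hirschbrunn and Kazakov, 2023]. The templates of Section 4 are a recursive form of ontology templates [Skjæveland et al., 2018].

Finite presentation by auxiliary symbols is a classical theme. Every r.e. first-order theory of finite signature without finite models has a finite model-conservative extension [Kleene, 1952; Craig and Vaught, 1958]. There are related theorems for groups [Higman, 1961] and data types [Bergstra and Tucker, 1987]. Theorem 2 belongs to this family.

Finite models are a known obstacle to such results. Pakhomov and Visser [2017, Question 3.4] note that in the first-order setting they must form a class in NP, and ask whether this is the only obstacle. Theorem 1 answers the analogous question for networks, though not their question itself. Our first inexpressible example resembles Rauzy's [2020] obstruction for residually finite groups.

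Rudolph and Thomazo [2015] show that existential rules capture the r.e. homomorphism-closed queries. They avoid negation by running through all candidate encodings of the input, and our loop over finite interpretations is in the same spirit. Their rules may create any number of new elements, so overflow does not arise for them.

## 3 Preliminaries

Throughout, $\mathcal L$ is a DL obtained from $\mathcal{EL}$ (concept names, $\top$, $\sqcap$, $\exists r.C$) by adding any of $\bot$, $\neg$, $\sqcup$, $\forall$, inverse roles, nominals, self restrictions and number restrictions. The semantics is standard. When an interpretation with domain $\Delta$ is fixed, we identify concepts with their extensions. A concept name is *full* if it denotes $\Delta$, and a role is full if it denotes $\Delta\times\Delta$. An $\mathcal{EL}$-concept over full symbols denotes $\Delta$.

An *$\mathcal L$-ontology* is a possibly infinite set of $\mathcal L$-concept inclusions. It is *recursively axiomatizable* if it is equivalent to an r.e. set of first-order sentences. It has *finite vocabulary* if only finitely many symbols and numbers occur in it.

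An ontology with finite vocabulary is built from a finite set $\Phi$ of *constructors*. Symbols and numbers count as part of a constructor, so $A$ is nullary, $\exists r$ is unary and $\sqcap$ is binary. We always put $\top$ into $\Phi$, and we write every constructor as $f(\cdot,\cdot)$, ignoring surplus arguments.

A *constraint* $\kappa(X_0,X_1,X_2)$ is either a *definition* $X_0\equiv f(X_1,X_2)$ with $f\in\Phi$, or the *inclusion* $X_1\sqsubseteq X_2$. We write $F\Rightarrow\kappa$ for the result of replacing each inclusion $C\sqsubseteq D$ of $\kappa$ by $F\sqcap C\sqsubseteq D$.

A relation on words is *rational* if it is accepted by a nondeterministic finite automaton with several one-way tapes, each transition reading one letter from one tape.

## 4 Semantic Importing and Templates

**Definition 1** ([KP]). A *network* $\mathcal N$ is a finite set of triples $\langle\mathcal O_1,\Sigma,\mathcal O_2\rangle$, read "$\mathcal O_1$ imports $\Sigma$ from $\mathcal O_2$", with finite ontologies and signatures. A *model agreement* over $\Delta$ assigns to each ontology $\mathcal O$ of $\mathcal N$ a class $\mu(\mathcal O)$ of its models with domain $\Delta$. For each triple, every member of $\mu(\mathcal O_1)$ must coincide on $\Sigma$ with some member of $\mu(\mathcal O_2)$. We write $\mathcal I\models_{\mathcal N}\mathcal O$ if $\mathcal I\in\mu(\mathcal O)$ for some model agreement $\mu$.

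In an *$\mathcal L$-network* all ontologies are $\mathcal L$-ontologies. In a *first-order network* they may consist of arbitrary first-order sentences over concept, role and individual names.

**Definition 2** ([KP]). A network $\mathcal N$ with a distinguished *root* ontology $\mathcal O$ *expresses* an ontology $\mathcal T$ if
$$\{\mathcal I|_{\mathrm{sig}(\mathcal T)}:\mathcal I\models_{\mathcal N}\mathcal O\}=\{\mathcal I|_{\mathrm{sig}(\mathcal T)}:\mathcal I\models\mathcal T\}.$$

We say that it expresses $\mathcal T$ *on infinite domains* if the two classes have the same infinite members.

It is convenient to describe networks as recursive programs. Fix a finite *public* signature $\Sigma$. A *template* $P(\bar x)$ has:

- parameters $\bar x$ and finitely many *local* symbols, all of them concept or role names outside $\Sigma$;
- an ontology $\mathcal O_P$ over these symbols and $\Sigma$;
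- finitely many *calls* $Q(\bar y)$, where $\bar y$ lists distinct parameters or local symbols of $P$, of the sorts that $Q$ expects.

A *system* is a finite set of templates that is closed under calls and has a root template without parameters. It generates a tree of *instances*. Each instance has one child per call. The child takes its parameters from the call and receives new copies of its local symbols. The *unfolding* of the system is the union of the ontologies of all instances.

**Lemma 1.** *Suppose that each $\mathcal O_P$ in a system is a finite union of ontologies expressible by $\mathcal L$-networks. Then there is an $\mathcal L$-network whose root models have the same $\Sigma$-reducts as the models of the unfolding.*

*If the system is non-recursive, all $\mathcal O_P$ are finite $\mathcal L$-ontologies, and each role is passed to a parameter of the same name, then an acyclic such network is computable in polynomial time.*

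*Proof.* Take a finite pool of non-public names large enough for any one template. For each template $P$ and each sort-preserving injection $h$ of its parameters and local symbols into the pool, create a node $P_h$. For each part of $h(\mathcal O_P)$, this node imports the signature of the part from a network expressing it. For each call $Q(\bar y)$, it imports $\Sigma\cup h(\bar y)$ from one node $Q_{h'}$ such that $h'$ maps the parameters of $Q$ to $h(\bar y)$. The nodes $P_h$ contain only tautologies, and tautologies also serve to keep all nodes distinct. The root is any node of the root template.

Given a model agreement and a root model, choose agreeing interpretations down the tree of instances. Give each local symbol $x$ of an instance the value of $h(x)$ in the interpretation chosen for that instance. This yields a model of the unfolding.

Conversely, take a model $\mathcal M$ of the unfolding. Assign to $P_h$ all interpretations that agree with $\mathcal M$ on $\Sigma$ and, through $h$, with some instance of $P$ in $\mathcal M$. Assign to each node of an imported network all its models in that network over the same domain. This is a model agreement.

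For the second statement, give the templates disjoint non-public concept names and use the ontologies $\mathcal O_P$ as nodes. For a call $Q(\bar y)$ of $Q(\bar x)$, insert a node containing $y_j\equiv x_j$ for all concept arguments. The caller imports $\Sigma\cup\bar y$ from this node, which imports $\Sigma\cup\bar x$ from $\mathcal O_Q$. The same argument applies. ∎

## 5 Computing in $\mathcal{EL}$-Ontology Networks

We store about $n^2$ bits on $n$ elements. Over a finite alphabet $\Gamma$, a *row* is a word in $\Gamma^*\#$, and a *list* is a concatenation of rows. The *height* $\mathrm{ht}(w)$ of a list is its number of rows. A *triangle* is a nonempty list whose $i$-th row has exactly $i$ letters from $\Gamma$, for every $i$.

A *memory* $\sigma$ over $\Gamma$ consists of a concept name $Z$ and roles $g$, $p$ and $e_a$ for $a\in\Gamma\cup\{\#\}$. Different memories have disjoint symbols. For a row $r=a_0\cdots a_l$, including its final $\#$, and a list $w$, put
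$$N_j=\exists p^j.Z,\qquad \rho(r)=\exists e_{a_0}.N_0\sqcap\dots\sqcap\exists e_{a_l}.N_l,$$
$$L(\varepsilon)=Z,\qquad L(wr)=\rho(r)\sqcap\exists p.L(w),\qquad \sigma[w]=\exists g.L(w).$$

A *rational family* is an ontology $\{\varphi(\sigma_1[w_1],\dots,\sigma_k[w_k]):\bar w\in S\}$, where $\varphi$ is an $\mathcal{EL}$-inclusion with $k$ placeholders and $S$ is a rational relation on lists.

**Lemma 2.** *Every rational family is expressible by an $\mathcal{EL}$-network.*

*Proof.* Take one template for each state of an automaton for $S$. For each tape it has three concept parameters $(L,P,N)$. They stand for the completed rows, the unfinished row and the next column. The root starts them at $(Z,\top,Z)$. A transition is a call that updates the triple of the tape being read:
$$a\in\Gamma:\ (L,\ P\sqcap\exists e_a.N,\ \exists p.N),\qquad \#:\ (P\sqcap\exists e_\#.N\sqcap\exists p.L,\ \top,\ Z).$$
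The new values are passed as local names defined by equivalences. Accepting states contain $\varphi(\exists g_1.L_1,\dots,\exists g_k.L_k)$.

The definitions in the unfolding are non-circular. Once they are substituted, the remaining axioms are equivalent to the family. Apply Lemma 1. ∎

Now fix a domain $\Delta$ with at least three elements, and fix $d\in\Delta$. Let $s=|\Delta|-2$, with $s=\infty$ if $\Delta$ is infinite. A list is *small* if its height is at most $s$, and *large* otherwise. Write $w\sim x$ if $w=x$ or both are large. We use two kinds of interpretations of a memory.

- $\sigma$ *shows* a triangle $x$ if $\sigma[w]=\Delta$ for all lists $w\sim x$, and $\sigma[w]=\emptyset$ for all other lists.
- $\sigma$ *has entry* $x$, a small triangle, if $\sigma[x]=\Delta$ and $\sigma[w]=\Delta\setminus\{d\}$ for all other lists. It *has no entry* if $\sigma[w]=\Delta\setminus\{d\}$ for all lists.

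**Lemma 3.** *A memory can be interpreted over $\Delta$ so that it shows any given triangle, has any given small triangle as its entry, or has no entry.*

*Proof.* Let $x$ be small, of height $h$. Choose distinct elements $0,\dots,h,*$ of $\Delta$. Put $Z=\{0\}$ and $p=\{(i,i-1):1\le i\le h\}$. Let $(i,j)\in e_a$ iff row $i$ of $x$ has $a$ at position $j$, counting positions from $0$.

Then $N_j=\{j\}$ for $j\le h$, and $N_j=\emptyset$ otherwise. As no row is a proper prefix of another, $i\in\rho(r)$ iff $r$ is row $i$ of $x$. Hence $h\in L(w)$ iff $w=x$. With $g=\Delta\times\{h\}$, the memory shows $x$.

Next add $*$ to $Z$, and add $(*,*)$ to $p$ and to every $e_a$. This changes nothing at $0,\dots,h$, and $*\in L(w)$ for all $w$. With $g=(\Delta\setminus\{d\})\times\{*\}$ there is no entry. Adding $(d,h)$ to $g$ makes $x$ the entry.

Finally, let $x$ be large, and write $\Delta=\{0,\dots,s+1\}$. Make every $e_a$ full, and put
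$$Z=\{0\},\quad p=\{(i,i-1):1\le i\le s+1\}\cup\{(s+1,s+1)\},\quad g=\Delta\times\{s+1\}.$$
Then $N_j=\{\min(j,s+1)\}$ and $L(w)=N_{\mathrm{ht}(w)}$. So the memory shows $x$. ∎

An *update* is a rational partial function $\delta$ on lists that maps triangles to triangles and never decreases height. We abbreviate the rational family $\{\sigma[w]\sqsubseteq\sigma'[\delta(w)]\}$ by $\sigma':=\delta(\sigma)$. It holds whenever $\sigma$ shows $x$ and $\sigma'$ shows $\delta(x)$, since large lists have large images.

**Lemma 4.** *Let $B$ be a set of triangles, decidable in time $2^{O(h^2)}$ on triangles of height $h$. There are templates, using only rational families and including a template $\mathsf{Test}_B(\sigma,G)$, such that the axioms at and below an instance of $\mathsf{Test}_B$ have the following properties.*

*(a) In each of their models, if $\sigma[x]=\Delta$ for some $x\in B$, then $G=\Delta$.*

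*(b) An interpretation of $\sigma$ and $G$ expands to a model of them if $G=\Delta$, and also if $\sigma$ shows a small triangle outside $B$.*

*Proof.* Deterministic time $2^{O(\ell)}$ equals alternating space $O(\ell)$ [Chandra et al., 1981]. By tape compression, $B$ is thus accepted by an alternating machine that stays on the $h(h+1)/2$ cells of its input. We may assume that every configuration $w$ has two successors $\delta_0(w)$ and $\delta_1(w)$, both equal to $w$ if $w$ is halting.

Write configurations as triangles over a larger alphabet, with the state in the scanned cell and with both ends marked. The head skips the symbols $\#$. Then $\delta_0$, $\delta_1$ and the map $\mathit{init}$ from inputs to initial configurations are given by height-preserving updates.

$\mathsf{Test}_B(\sigma,G)$ contains $\sigma':=\mathit{init}(\sigma)$ for a local memory $\sigma'$, and calls $\mathsf{Run}(\sigma',G)$. The template $\mathsf{Run}(\sigma,G)$ has local symbols $\sigma_i,G_i$ for $i=0,1$. It calls $\mathsf{Run}(\sigma_i,G_i)$ and contains $\sigma_i:=\delta_i(\sigma)$, together with
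$$\sigma[w]\sqsubseteq G,\qquad \sigma[w]\sqcap G_i\sqsubseteq G,\qquad \sigma[w]\sqcap G_0\sqcap G_1\sqsubseteq G$$
for all lists $w$ whose unique state is accepting, existential or universal, respectively.

Property (a) follows by induction on a finite accepting computation tree. For (b) with $G=\Delta$, make all local symbols full. In the other case, let each local memory show its configuration, which is small. Let each $G_i$ be $\Delta$ if its configuration leads to acceptance, and $\emptyset$ otherwise. All axioms then hold. Those with the top-level $G$ on the right have empty left sides, because the input is not accepted. ∎

## 6 Expressibility Results

Let $\mathcal T$ be an r.e. $\mathcal L$-ontology with finite vocabulary, constructors $\Phi$ and signature $\Sigma$. Assume that its $n$-element models are recognizable in time $2^{O(n^2)}$. We construct a system for $\mathcal T$ with public signature $\Sigma$.

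The system takes axioms apart from the top, introducing a concept name for each subconcept. Each such name comes with a table. The table records the intended extension of the name in every finite interpretation up to a bound, and finally the subconcept itself. A constraint between names is switched on only after it has passed a test at every position of their tables.

**Keys.** A *key* is a triangle over $\Theta=\{0,1\}^{9|\Sigma|+9}$. A key of height $h$ has at least $(|\Sigma|+1)(h+2)^2$ bits. We can therefore fix three polynomial-time ways of reading a key $u$ of height $h$:

- as a $\Sigma$-interpretation $\mathcal J_u$ on $\{1,\dots,h+2\}$, so that all such interpretations occur;
- as a subset $\mathrm{set}(u)$ of $\{1,\dots,h+2\}$, so that all subsets occur;
- as a $\Phi$-concept $\mathrm{con}(u)$, so that each concept occurs at all sufficiently large heights.

For the last reading, use prefix notation, ignore trailing bits, and take $\top$ if decoding fails.

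Order the keys first by height, and then as numerals with the least significant digit first. Let $o$ be the least key. The successor function $\mathit{succ}$ is given by an update. If some digit is not maximal, it adds one. Otherwise it resets all digits, lengthens each row by one digit, and prefixes a row with one digit.

We write a list over $\Theta^4$ as $x=\langle u,v_0,v_1,v_2\rangle$. Two further updates act on such lists. The update $\mathit{vary}$ keeps $u$ and cyclically increments $(v_0,v_1,v_2)$ as a single numeral. The update $\mathit{next}$ applies $\mathit{succ}$ to $u$ and resets the other tracks.

**Tests.** For each constraint $\kappa$ we define two sets of triangles $x=\langle u,v_0,v_1,v_2\rangle$.

- $x\in B_\kappa$ iff $\mathcal J_u\not\models\mathcal T$, or $\kappa$ holds in $\mathcal J_u$ with $X_i=\mathrm{set}(v_i)$.
- If $\kappa$ is the definition for $f$, then $x\in B^*_\kappa$ iff $\mathrm{con}(v_0)$ is literally $f(\mathrm{con}(v_1),\mathrm{con}(v_2))$. If $\kappa$ is the inclusion, then $x\in B^*_\kappa$ iff $\mathrm{con}(v_1)\sqsubseteq\mathrm{con}(v_2)$ appears within $\mathrm{ht}(u)$ steps of the enumeration of $\mathcal T$.

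Lemma 4 applies to both sets.

**Moves.** Domains with fewer than three elements are handled by finite control. Let $\mathcal S$ be the finite set of $\Sigma$-models of $\mathcal T$ on $\{1\}$ or $\{1,2\}$. A *profile* $\pi$ assigns to each $\mathcal J\in\mathcal S$ a subset of its domain. A *move* is a tuple $m=(\kappa,\pi_0,\pi_1,\pi_2)$ such that $\kappa$ holds in every $\mathcal J\in\mathcal S$ with $X_i=\pi_i(\mathcal J)$. There are finitely many moves.

**Templates.** The symbols $\beta,\gamma,\tau$ and their variants are memories over $\Theta$, and $\omega$ and its variants are memories over $\Theta^4$. We call the memories $\tau$ *tables*. The symbol $q$ is a role, and $X,F,G,R$ and their variants are concept names. Every non-public symbol that is not a parameter is local.

- The root contains $\top\sqsubseteq\beta[o]$ and calls $\mathsf{Bound}(\beta)$.
- $\mathsf{Bound}(\beta)$ contains $\beta':=\mathit{succ}(\beta)$, and $\gamma[u]\sqsubseteq\tau[u]$ for all lists $u$. It calls $\mathsf{Bound}(\beta')$, and $\mathsf{Start}_m(\beta,\gamma,X,\tau)$ for every move $m$ whose constraint is the inclusion.
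- $\mathsf{Start}_m(\beta,\gamma,X_0,\tau_0)$ contains $\top\sqsubseteq F\sqcap\omega[\langle o,o,o,o\rangle]$. It calls $\mathsf{Loop}_m(\beta,\gamma,X_0,\tau_0,\tau_1,\tau_2,\omega,F)$.

For $m=(\kappa,\pi_0,\pi_1,\pi_2)$, the template $\mathsf{Loop}_m(\beta,\gamma,X_0,\tau_0,\tau_1,\tau_2,\omega,F)$ contains the axioms below. Here $i=1,2$, while $v$ ranges over all lists over $\Theta$ and $x=\langle u,v_0,v_1,v_2\rangle$ over all lists over $\Theta^4$.

$$\omega':=\mathit{vary}(\omega),\qquad \omega'':=\mathit{next}(\omega)\tag{1}$$
$$\tau_i[v]\sqsubseteq\tau_i'[v]\tag{2}$$
$$\omega[x]\sqcap\gamma[u]\sqsubseteq\tau_i'[v_i]\tag{3}$$
$$\omega[x]\sqsubseteq\exists q.\gamma[u]\tag{4}$$
$$\omega[x]\sqcap\exists q.\tau_0[v_0]\sqcap F\sqsubseteq R\tag{5}$$
$$R\sqcap G\sqsubseteq F'\tag{6}$$
$$\omega[x]\sqcap\beta[u]\sqcap R\sqcap G^*\sqsubseteq F^*\tag{7}$$
$$F^*\Rightarrow\kappa(X_0,X_1,X_2)\tag{8}$$

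Axioms (2) and (3) write $v_i$ under the key $u$. Axioms (4) and (5) check that $\tau_0$ holds $v_0$ under this key. The template makes the following calls:

- $\mathsf{Test}_{B_\kappa}(\omega,G)$ and $\mathsf{Test}_{B^*_\kappa}(\omega,G^*)$;
- the *vary-call* $\mathsf{Loop}_m(\beta,\gamma,X_0,\tau_0,\tau_1,\tau_2,\omega',F)$;
- the *next-call* $\mathsf{Loop}_m(\beta,\gamma,X_0,\tau_0,\tau_1',\tau_2',\omega'',F')$;
- $\mathsf{Start}_{m'}(\beta,\gamma,X_i,\tau_i')$ for $i=1,2$ and every move $m'=(\kappa',\pi_i,\cdot,\cdot)$ in which $\kappa'$ is a definition.

All axioms except (8) form rational families, so Lemmas 1 and 2 apply.

The calls leading to an instance determine the intended contents of $\beta$ and $\omega$. The $j$-th instance of $\mathsf{Bound}$ has the $j$-th key as its *bound* $b$. Its *region* consists of itself and everything reached through its calls of $\mathsf{Start}$. Each instance of $\mathsf{Loop}$ has a *current triangle*. This is $\langle o,o,o,o\rangle$ directly after $\mathsf{Start}$, and it changes by $\mathit{vary}$ or $\mathit{next}$ along the corresponding calls.

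**Lemma 5.** *Every model of the unfolding satisfies $\mathcal T$.*

*Proof.* Fix a model of the unfolding and an axiom $C\sqsubseteq D$ of $\mathcal T$. Let $\mathcal E$ consist of $\top$ and the subconcepts of $C$ and $D$. Choose a key $b$ such that the axiom is enumerated within $\mathrm{ht}(b)$ steps and every member of $\mathcal E$ has a code of that height. We work in the region with bound $b$, where $\beta[b]=\Delta$.

For $E\in\mathcal E$, let $\pi_E$ be the profile $\mathcal J\mapsto E^{\mathcal J}$. For each key $u\le b$, choose a key $\nu_E(u)$ of the same height with
$$\mathrm{set}(\nu_E(u))=E^{\mathcal J_u}\ \text{ for }u<b,\qquad \mathrm{con}(\nu_E(b))=E.$$
A table $\tau$ *names* $E$ if $\gamma[u]\sqsubseteq\tau[\nu_E(u)]$ holds for all keys $u\le b$.

Consider an instance of $\mathsf{Start}_m$ in one of two situations.

(A) It is called by $\mathsf{Bound}$, with $m=(X_1\sqsubseteq X_2,\pi_\top,\pi_C,\pi_D)$. Put $E_1=C$ and $E_2=D$.

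(B) Its table $\tau_0$ names $E=f(E_1,E_2)\in\mathcal E$, with surplus arguments taken to be $\top$, and $m=(X_0\equiv f(X_1,X_2),\pi_E,\pi_{E_1},\pi_{E_2})$.

In both situations $m$ is a move. We claim that vary- and next-calls lead to an instance of $\mathsf{Loop}_m$ in which the constraint $\kappa$ of $m$ holds and $\tau_i'$ names $E_i$ for $i=1,2$.

Put $x_u=\langle u,v_0,\nu_{E_1}(u),\nu_{E_2}(u)\rangle$, where $v_0=u$ in (A) and $v_0=\nu_E(u)$ in (B). Then $\gamma[u]\sqsubseteq\tau_0[v_0]$ holds. Moreover, $x_u\in B_\kappa$ for $u<b$, and $x_b\in B^*_\kappa$.

For $u=o,\dots,b$ in turn, follow vary-calls until the current triangle is $x_u$, and then follow the next-call if $u<b$. When the current triangle is $x_u$, we have $\omega[x_u]=\Delta$ by (1). If $F=\Delta$ there, then (4) and (5) give $R=\Delta$. For $u<b$, Lemma 4(a) and (6) then give $F'=\Delta$. So $F=\Delta$ along the whole path.

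At $x_b$, Lemma 4(a) and (7) give $F^*=\Delta$, so $\kappa$ holds by (8). At each $x_u$, axiom (3) gives $\gamma[u]\sqsubseteq\tau_i'[\nu_{E_i}(u)]$, and (2) carries this forward. The claim follows.

Next we show the following by induction on $E\in\mathcal E$: if $\tau_i'$ names $E$ in an instance of $\mathsf{Loop}$ whose move has $\pi_i=\pi_E$, then $X_i=E$. Such an instance calls $\mathsf{Start}$ in situation (B). The claim gives $X_i=f(Y_1,Y_2)$, where $Y_1,Y_2$ are the names $X_1,X_2$ of a lower instance. The induction hypothesis gives $Y_j=E_j$ for each argument that $f$ uses, so $X_i=E$.

Applying this to the instance obtained from (A) yields $C=X_1\subseteq X_2=D$. ∎

**Lemma 6.** *Every model $\mathcal I$ of $\mathcal T$ expands, on its own domain $\Delta$, to a model of the unfolding.*

*Proof.* If $|\Delta|\le2$, we may assume $\mathcal I\in\mathcal S$. In each instance of $\mathsf{Loop}_m$, put $X_i=\pi_i(\mathcal I)$ for $i=1,2$. Make all other local symbols of all instances full. Whenever $\kappa$ is a definition, the calls ensure $X_0=\pi_0(\mathcal I)$. So (8) holds by the definition of a move. Every other axiom has right side $\Delta$.

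Now let $|\Delta|\ge3$. Use the terminology of Section 5, and fix $d'\in\Delta\setminus\{d\}$. If $\Delta$ is finite, we may assume $\mathcal I=\mathcal J_{u_{\mathcal I}}$ for a key $u_{\mathcal I}$ of height $s$.

Let every memory $\beta$ show its bound. In the region with bound $b$, define a *protected key* $c$ and a map $\mathrm{val}$ on keys of the same height:

- *Case I:* $\Delta$ is infinite or $b\le u_{\mathcal I}$. Put $c=b$ and $\mathrm{val}(v)=\mathrm{con}(v)^{\mathcal I}$.
- *Case II:* $\Delta$ is finite and $u_{\mathcal I}<b$. Put $c=u_{\mathcal I}$ and $\mathrm{val}(v)=\mathrm{set}(v)$.

In both cases $c$ is small. We interpret the local symbols of the region from the top down, using Lemma 3.

In $\mathsf{Bound}$, let $\gamma$ and $\tau$ have entry $c$, and put $X=\mathrm{val}(c)$. In $\mathsf{Start}$, let $\omega$ show $\langle o,o,o,o\rangle$, let $\tau_1,\tau_2$ have no entry, and put $F=\Delta$. This satisfies the axioms of the root and of these two templates.

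In an instance of $\mathsf{Loop}$ with current triangle $x=\langle u,v_0,v_1,v_2\rangle$, let $\omega'$ show $\mathit{vary}(x)$ and let $\omega''$ show $\mathit{next}(x)$. Continue as follows.

| | $u\ne c$ | $u=c$ |
|---|---|---|
| $\tau_i'$ | same as $\tau_i$ | has entry $v_i$ |
| $q$ | $\Delta\times\{d'\}$ | $\Delta\times\{d\}$ |
| $R$ | $F$ | $F$ if $\tau_0$ has entry $v_0$, else $\emptyset$ |
| $G$ | $\Delta$ | $\Delta$ if $x\in B_\kappa$, else $\emptyset$ |
| $G^*$ | $\Delta$ | $\Delta$ if $x\in B^*_\kappa$, else $\emptyset$ |

Put $F'=R\cap G$. Put $F^*=R\cap G^*$ if $u\sim b$, and $F^*=\emptyset$ otherwise. For $i=1,2$, put $X_i=\mathrm{val}(v)$ if $\tau_i'$ has entry $v$, and $X_i=\emptyset$ if it has no entry. These choices ensure, in every instance,
$$\text{if }\tau_0\text{ has entry }v,\text{ then }X_0=\mathrm{val}(v).\tag{$\dagger$}$$

Axioms (1) and (6) are immediate. Both tests can be expanded by Lemma 4(b), because $G$ and $G^*$ are full unless $u=c$, in which case $x$ is small.

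Axiom (2) is trivial if $u\ne c$. If $u=c$, all next-calls since the last $\mathsf{Start}$ were made at smaller keys. So $\tau_i$ has no entry, and (2) holds.

For (3)–(5) and (7), only lists $y\sim x$ matter, since $\omega[y]=\emptyset$ otherwise.

- Suppose $u\ne c$. The first track $u'$ of such a list $y$ is $u$ or is large, so $u'\ne c$. Hence $\gamma[u']=\Delta\setminus\{d\}$. This set is contained in every $\tau_i'[v]$ and contains $d'$, which gives (3) and (4). Axiom (5) holds since $R=F$.
- Suppose $u=c$. Then $y=x$, and $\gamma[c]=\tau_i'[v_i]=\Delta$ gives (3) and (4). The concept $\exists q.\tau_0[v_0]$ is nonempty only if $\tau_0$ has entry $v_0$, which gives (5).

In both cases the left side of (7) is nonempty only if $u\sim b$, so (7) holds.

It remains to check (8). Suppose $F^*\ne\emptyset$. Then $u\sim b$, and $R$, $F$ and $G^*$ are nonempty.

In Case I, $b=c$ is small, so $u=c$. Thus $\tau_0$ has entry $v_0$, and $x\in B^*_\kappa$. By $(\dagger)$ and the choice of $X_1,X_2$, we have $X_i=\mathrm{con}(v_i)^{\mathcal I}$ for $i=0,1,2$. So $\kappa$ states either a syntactic identity or an axiom of $\mathcal T$, and it holds.

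In Case II, $u$ equals $b$ or is large, so $u>c$. The path from the last $\mathsf{Start}$ therefore contains exactly one next-call made at key $c$, say with current triangle $y=\langle c,w_0,w_1,w_2\rangle$. The value of $F$ never grows along this path, so $F'\ne\emptyset$ at that call. Hence $\tau_0$ has entry $w_0$, and $y\in B_\kappa$. From that call on, the two tables being written keep the entries $w_1$ and $w_2$. So $X_i=\mathrm{set}(w_i)$ for $i=0,1,2$. Since $\mathcal J_c=\mathcal I\models\mathcal T$, membership of $y$ in $B_\kappa$ says that $\kappa$ holds. ∎

The next lemma provides the converse.

**Lemma 7.** *Fix a first-order network $\mathcal N$, an ontology $\mathcal O$ in it and a finite signature $\Sigma$. The $\Sigma$-reducts of the interpretations $\mathcal I\models_{\mathcal N}\mathcal O$ are the $\Sigma$-reducts of the models of an r.e. first-order theory. Those with $n$ elements are recognizable in time $2^{O(n^2)}$.*

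*Proof.* Unfold $\mathcal N$ along the import paths from $\mathcal O$, taking at each step new copies of the symbols that are not imported. This is the renamed import closure of [KP]. It is r.e., and it has the required models by the argument of Lemma 1.

On $n$ elements, the symbols of $\mathcal N$ and $\Sigma$ have $2^{O(n^2)}$ interpretations. Assign to each ontology all its models. Then repeatedly delete any model that has no agreeing partner for some import. No member of a model agreement is ever deleted, and what remains is a model agreement. This takes time $2^{O(n^2)}$. ∎

**Theorem 1.** *For an $\mathcal L$-ontology $\mathcal T$ with finite vocabulary, the following are equivalent.*

1. *$\mathcal T$ is expressible by an $\mathcal L$-network.*
2. *$\mathcal T$ is expressible by a first-order network.*
3. *$\mathcal T$ is recursively axiomatizable, and its $n$-element models are recognizable in deterministic time $2^{O(n^2)}$.*

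*Proof.* Clearly 1 implies 2. Let $\mathcal T^+$ be the set of $\Phi$-inclusions entailed by $\mathcal T$. It is equivalent to $\mathcal T$ and has the same signature. Under 2, Lemma 7 gives the time bound and shows that $\mathcal T^+$ is r.e., so 3 holds. Under 3, $\mathcal T^+$ is again r.e. Applying Lemmas 1, 2, 5 and 6 to it gives 1. ∎

**Example 1.** Take finitely many inclusions with concept variables, and instantiate them by all concepts over a finite set $\Phi$. An $n$-element interpretation has at most $2^n$ subsets definable over $\Phi$. They can be computed, and all instances checked, in time $2^{O(n)}$. So every such family is expressible, including the sterile-kit family of Section 1.

The ontology $\{\exists r^k.A\sqsubseteq B:k\text{ prime}\}$ is also expressible. On $n$ elements the sets $\exists r^k.A$ are eventually periodic in $k$, with threshold and period at most $2^n$. By Dirichlet's theorem, the primes above $2^n$ meet exactly the residue classes coprime to the period. Thus finite models are recognizable in time $2^{O(n)}$.

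**Theorem 2.** *An $\mathcal L$-ontology built from a finite set $\Phi$ is expressible by an $\mathcal L$-network on infinite domains if and only if it has the same infinite models as some r.e. set of $\Phi$-inclusions. For an r.e. ontology, the network can also be chosen to entail it on all domains.*

*Proof.* Apply the construction to the r.e. set, with $\mathcal S=\emptyset$ and with each $B_\kappa$ containing all triangles. The proof of Lemma 5 is unaffected. For infinite domains, the proof of Lemma 6 uses only Case I, which does not depend on the meaning of $B_\kappa$.

Conversely, add to the theory of Lemma 7 the sentences stating that the domain is infinite. The $\Phi$-inclusions that it entails form the required r.e. set. ∎

**Corollary 1.** *Let $\mathcal L$ have no nominals, and let $\Phi$ be a finite set of its constructors. A set of $\Phi$-inclusions is the set of all $\Phi$-inclusions entailed at the root of some $\mathcal L$-network if and only if it is r.e. and contains every $\Phi$-inclusion that it entails.*

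*Proof.* Necessity follows from Lemma 7. For sufficiency use Theorem 2, noting that the disjoint union of infinitely many copies of a countermodel is an infinite countermodel. ∎

In particular, for any finite first-order ontology and any finite signature, some $\mathcal{EL}$-network has exactly the same $\mathcal{EL}$-consequences over that signature.

## 7 Inexpressibility Results

**Proposition 1.** *Neither condition in item 3 of Theorem 1 implies the other, even for $\mathcal{EL}$. Moreover, there is an $\mathcal{EL}$-ontology with finite vocabulary and polynomial-time subsumption that no first-order network expresses.*

*Proof.* Let $p_i$ be the $i$-th prime. Let $\mathcal T_1$ contain $\exists r^k.A\sqsubseteq B$ whenever $k=p_i^t$ with $t\ge1$ and the $i$-th Turing machine halts within $t$ steps. To decide $\mathcal T_1\models C\sqsubseteq D$, apply the axioms with $k\le|C|$ to the description tree of $C$ and evaluate $D$ at its root. This takes polynomial time.

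Consider the $r$-cycle on $\mathbb Z/p_i\mathbb Z$, with $A=\{0\}$ and $B$ its complement. It violates $\exists r^k.A\sqsubseteq B$ iff $p_i$ divides $k$. So it is a model of $\mathcal T_1$ iff machine $i$ never halts. The finite models of $\mathcal T_1$ are therefore undecidable, and $\mathcal T_1$ is not expressible.

For the other direction, let $\mathcal T_2$ consist of
$$A\sqsubseteq\exists q.\exists r^k.B\quad(k\ge0),\qquad \exists q.(\exists r^j.B\sqcap\exists r^k.B)\sqsubseteq H\quad(j<k).$$
By eventual periodicity, its finite models are recognizable in time $2^{O(n)}$. By the pigeonhole principle, they all satisfy $A\sqsubseteq H$. Now add $A\sqcap\exists p^k.B\sqsubseteq H$ for all $k$ in a set $S$ of positive integers that is not r.e. The finite models of the result are just those of $\mathcal T_2$.

For a positive $k\notin S$, this inclusion is not entailed. A countermodel has $H=\emptyset$ and a single element in $A$, with disjoint paths witnessing $\exists p^k.B$ and all $\exists q.\exists r^j.B$. Hence the result is not recursively axiomatizable. ∎

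**Proposition 2.** *Theorem 1 becomes false, already for $\mathcal{EL}$, if $2^{O(n^2)}$ is replaced by $2^{O(n^c)}$ for any positive $c\ne2$.*

*Proof.* For a set $B$ of binary triangles, put
$$\mathcal T_B=\{\sigma[w]\sqcap\sigma[w']\sqsubseteq H: w\ne w'\text{ lists}\}\ \cup\ \{\sigma[x]\sqsubseteq H:x\in B\}.$$
Given $x$ of height $h$, take the $(h+2)$-element interpretation in which $\sigma$ shows $x$ and $H=\emptyset$. It is a model of $\mathcal T_B$ iff $x\notin B$. So recognizing finite models is at least as hard as deciding $B$.

The first part of $\mathcal T_B$ is a rational family, so it can be checked in time $2^{O(n^2)}$ by Lemmas 2 and 7. In an $n$-element model of this part, $\sigma[x]\sqsubseteq H$ holds whenever $\mathrm{ht}(x)\ge n$. Indeed, a $p$-path witnessing membership in $\sigma[x]$ repeats an element, and cutting out the cycle witnesses $\sigma[w]$ for a shorter list $w$. So the second part needs only $2^{O(n^2)}$ queries to $B$, all of height below $n$.

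Let $a<a'$ be the numbers $2$ and $c$ in increasing order. By the time hierarchy theorem, some $B$ is decidable in time $2^{O(h^{a'})}$ but not in time $2^{O(h^a)}$. If $c<2$, then $\mathcal T_B$ is expressible but fails the modified condition. If $c>2$, it satisfies the modified condition but is not expressible. ∎

## 8 Succinctness of Acyclic Networks

An acyclic network can be unfolded in exponential time [KP]. On infinite domains there is a general converse.

**Theorem 3.** *Fix a finite set $\Phi$ of $\mathcal L$-constructors, with signature $\Sigma$. Let a Turing machine $M$ print, within $2^m$ steps, a finite ontology $\mathcal T$ built from $\Phi$ and any further concept names. In time polynomial in $|M|+m$, one can compute an acyclic $\mathcal L$-network whose infinite root models have the same $\Sigma$-reducts as the infinite models of $\mathcal T$.*

*Proof.* By naming subconcepts, replace $\mathcal T$ by a set $\mathcal T'$ of axioms $\kappa(A_{i_0},A_{i_1},A_{i_2})$ with $\ell$-bit indices. For each $\kappa$ we can construct a one-tape machine $M_\kappa$ that decides from the $3\ell$ bits, within $K=2^t$ steps, whether the axiom is in $\mathcal T'$. Here $\ell$, $t$ and $|M_\kappa|$ are polynomial in $|M|+m$.

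Replace each $A_i$ by $\exists g.\exists p^i.A$, with new symbols $g,p,A$. On an infinite domain these concepts can take arbitrary values. To see this, choose an injection $(z,i)\mapsto z_i$ from $\Delta\times\mathbb N$ to $\Delta$, and put
$$g=\{(z,z_0)\},\qquad p=\{(z_i,z_{i+1})\},\qquad A=\{z_i:z\in A_i\}.$$
So the replacement preserves the $\Sigma$-reducts of infinite models.

We use the doubling technique of [KP]. Given a template $P_0(\bar Y,\bar Y')$, let $P_{e+1}(\bar Y,\bar Y'')$ call $P_e(\bar Y,\bar Y')$ and $P_e(\bar Y',\bar Y'')$, with $\bar Y'$ local and roles passed unchanged. Then $P_e$ composes $2^e$ copies of $P_0$.

A chain of $3\ell$ templates, each calling its successor twice, chooses the bits. It carries names $Y_0,Y_1,Y_2$, initially equivalent to $A$. When a bit of weight $2^e$ in $i_j$ is set, $Y_j$ is replaced by a name defined as $\exists p^{2^e}.Y_j$. The choice of value $a$ for bit $h$ is recorded in two further names: $V_{h,a}$ satisfies $\top\sqsubseteq V_{h,a}$, and $V_{h,1-a}$ is left unconstrained.

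After the chain comes one template for each $\kappa$. It contains $X_j\equiv\exists g.Y_j$ and $F\Rightarrow\kappa(X_0,X_1,X_2)$, and it computes $F$ as follows.

Regard $M_\kappa$ as a cellular automaton with rule $\delta(a,b,c)$. Initially cell $0$ holds the start state, cells $1,\dots,3\ell$ hold the input, and all others are blank. We may assume that $M_\kappa$ accepts iff cell $0$ holds the symbol $\mathit{acc}$ at time $K$. Take local roles $q,r$ and a local concept name $S_a$ for each cell symbol $a$. With further local names, add
$$W\equiv S_{\mathit{start}}\sqcap\exists r.(I_1\sqcap\exists r.(\cdots\exists r.(I_{3\ell}\sqcap\exists r.E)\cdots)),$$
$$I_h\sqcap V_{h,a}\sqsubseteq S_a,\qquad E\sqsubseteq S_{\mathit{blank}}\sqcap\exists r.E,\qquad \top\sqsubseteq\exists q.W'.$$
Here $W'$ is defined from $W$, using doubling, by $K$ applications of $Y\mapsto S_{\mathit{blank}}\sqcap\exists r.Y$. These axioms give every element a $q$-successor starting an infinite $r$-path whose position $i$ carries the initial content of cell $i-K$.

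By doubling, compose $K$ copies of the step
$$S_a\sqcap\exists r.(S_b\sqcap\exists r.S_c)\sqsubseteq S'_{\delta(a,b,c)}.$$
After $j$ steps, position $i$ carries the content of cell $i+j-K$ at time $j$. Finally add $\exists q.S^{(K)}_{\mathit{acc}}\sqsubseteq F$, where $S^{(K)}_{\mathit{acc}}$ is the name reached after $K$ steps.

In every model, $F=\Delta$ whenever $M_\kappa$ accepts, so all translated axioms of $\mathcal T'$ hold. Conversely, take an infinite model of these axioms. Make the unconstrained names $V_{h,a}$ empty. In each simulation, let $r$ be a single infinite path with exactly the intended labels, and let $q$ connect every element to its start. Then $F$ can be empty whenever $M_\kappa$ rejects, and we obtain a model of the unfolding. The second statement of Lemma 1 yields the network. ∎

Theorem 3 lifts hardness results to networks by padding. As an illustration, we treat a logic not covered by [KP] and remove role hierarchies from their bound for $\mathcal{ALCHOIF}$.

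**Corollary 2.** *Entailment in acyclic networks is 2ExpTime-complete for $\mathcal{ELI}$ and coN2ExpTime-complete for $\mathcal{ALCOIF}$.*

*Proof.* The upper bounds follow by unfolding [KP, Theorem 10].

Deciding $\mathcal T\models A\sqsubseteq B$ is ExpTime-complete for $\mathcal{ELI}$ [Baader et al., 2008], and countermodels may be assumed infinite. Two roles suffice. Replace $\exists r_i.C$ by $\exists r.(R_i\sqcap\exists r'.C)$, and $\exists r_i^-.C$ by $\exists r'^-.(R_i\sqcap\exists r^-.C)$. A model of the translation defines each $r_i$ by composition, and an infinite model of $\mathcal T$ has room for a separate midpoint for each edge.

For $\mathcal{ALCOIF}$ the problem is coNExpTime-complete, and the tiling reduction uses a fixed number of roles and individuals [Tobies, 2000; Kazakov, 2008]. Conjoin a new concept name to the left sides of the axioms and of the query. Require it to contain the individuals and to be closed under all roles and their inverses. Countermodels can then be made infinite by adding isolated elements.

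By padding, every language in 2ExpTime, respectively coN2ExpTime, reduces in exponential time to the corresponding problem over a fixed set $\Phi$ and auxiliary concept names. Theorem 3 turns this into a polynomial-time reduction to entailment in acyclic networks. ∎

## 9 Conclusions

For sets of concept inclusions over a finite vocabulary, semantic importing has exactly two limits. The consequences must be recursively enumerable, and the finite models must be recognizable in time $2^{O(n^2)}$. Within these limits every such ontology is expressible, and all the auxiliary computation can be done in $\mathcal{EL}$.

Our characterization does not cover infinite sets of role axioms or unboundedly large numbers in number restrictions, and Theorem 3 concerns infinite domains only. The construction also uses branching imports and creates new roles throughout the unfolding. It would be interesting to know which ontologies remain expressible when either resource is withdrawn.
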